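# A Centering Strategy That Solves LPs in a Strongly Polynomial Number of Exact Centering Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Murty's interior point method for LP (linear programming) alternates two steps. It moves to a center of the current objective slice, and then descends along the line through the last two centers. Its aim was a number of centering steps polynomial in the number m of constraints alone. Centers of inscribed balls do not achieve this. We show that other centers do.*

*For each m we construct a list of $O(m^8\log m)$ centering rules, each of which selects an interior point of a slice using that slice only. Consider any LP with m constraints, arbitrary real data, an interior starting point, and a nonempty bounded set of optimum solutions. We prove that the objective values between the start and the optimum split into $O(m^{10}\log m)$ intervals, on each of which some rule in the list has a straight path of centers. With exact centering and the rules used in rotation, Murty's iteration therefore reaches an exact optimum in $O(m^{18}\log^2 m)$ centering steps. This bound counts centering steps only. We do not claim that the centers can be computed in polynomial time.*

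**Key words:** Linear programming, interior point method, sphere method, path of centers, parametric right hand side, isolation lemma, strongly polynomial iteration bound

## 1. Brief History of Paths of Centers

Consider the LP

$$\text{minimize } cx\quad\text{subject to } Ax\ge b, \tag{1}$$

where $A$ is a real matrix of order $m\times n$, $m\ge2$, and $c\ne0$. Let $K$ be its feasible region. Many methods for (1) select one point of $K$ at each objective value and follow the resulting path downward. Where this path is straight, two points on it give a direction that crosses the whole straight part in one move.

Murty [9] built a method on this observation, selecting the center of a largest inscribed ball. He argued that the set of constraints touching the ball changes at most $2m$ times, so that the number of exact centering steps is strongly polynomial. Mirzaian found an error in that argument. This is reported in [10], which offers another argument for an $O(m)$ bound on a version of the method. For the iteration stated in Section 2, ball centers admit no polynomial bound, as the short example in Section 3 shows.

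Other standard paths have the same defect.

- A path that optimizes an auxiliary linear function can have exponentially many pieces [4, 8]. Black and Xue [5] give LPs on which every auxiliary function produces a number of pieces exponential in the dimension.
- Vavasis and Ye [13] bound the number of steps along the central path in terms of a condition number of $A$. Dependence on the data cannot be removed. Allamigeon, Benchimol, Gaubert and Joswig [1] show that polygonal paths in its wide neighborhood may need exponentially many segments. Allamigeon, Gaubert and Vandame [3] extend this to all self-concordant barriers.

Short paths do exist when the optimum is known in advance, even if only circuit directions are allowed [11]. Strongly polynomial algorithms for LP have also been announced recently: see Li, Tang and Fang [6], who describe and improve a 2026 algorithm of OpenAI. Those algorithms search over rescalings of the whole problem. To our knowledge, none of this work answers the question behind [9]:

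> Can centers chosen from the current slice alone line up often enough to give a strongly polynomial number of steps?

We prove that they can, if polynomially many rules are used in rotation.

We write $[m]=\{1,\ldots,m\}$, and $w(J)=\sum_{i\in J}w_i$ for $J\subseteq[m]$. Quotients and powers of vectors are taken coordinatewise. All constants in $O(\cdot)$ are absolute.

## 2. Slices, Centering Rules, and the Main Results

A **slice** is a bounded set $S=(V+d)\cap R^m_+$ that contains a strictly positive vector, where $V$ is a linear subspace of $R^m$. The affine hull of $S$ is $V+d$, so $S$ determines $V$.

A **centering rule** $\sigma$ assigns to each slice $S$ a strictly positive point $\sigma(S)\in S$. Maximizing $\sum\ln s_i$ gives the analytic center. Maximizing $\min s_i$ gives the ball center of [9], when $s=Ax-b$ and the rows of $A$ have norm 1.

A **segment of slices** is a family of slices of the form

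$$S(z)=\bigl(V+(1-z)p+zq\bigr)\cap R^m_+,\qquad 0<z<1, \tag{2}$$

with $p,q\ge0$. An interval is **straight** for $\sigma$ if $\sigma(S(z))$ is an affine function of $z$ on it. Single points count as intervals.

A rule is not told $p$, $q$ or $z$. The same slice lies on segments running in every direction, and one choice of center has to serve all of them.

**Theorem 1** *For every $m\ge2$ there is a list of $N=O(m^8\log m)$ centering rules with the following property. For every segment of slices in $R^m$, the interval $(0,1)$ can be partitioned into $O(m^{10}\log m)$ intervals, each of which is straight for some rule in the list.*

To apply this to (1), assume that a point $x^0$ with $Ax^0>b$ is given, and that the set of optimum solutions is nonempty and bounded. Then $x\mapsto Ax-b$ is one-to-one, and $V=\{Ay:cy=0\}$ meets $R^m_+$ only at 0.

Let $p$ be the slack vector of an optimum solution. Let $q$ be that of a strictly feasible point with objective value greater than $cx^0$. Rescale the objective so that these two points have values 0 and 1. Then (2) is the set of slack vectors of the feasible points with objective value $z$. So a centering rule selects an interior point of $K$ at each level $z\in(0,1)$.

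The following is Stage 1 of [9], with exact centering and with the boundary tolerance set to zero. It starts at the level $z_1$ of $x^0$.

**Iteration $k$**

**Step 1: Centering.** Let $x^k$ be the point selected by the current rule at level $z_k$.

**Step 2: Descent.** From $x^k$, move as far as $K$ permits in the direction $-c^T$. If $k>1$, do the same in the direction $x^k-x^{k-1}$. Let $z_{k+1}$ be the level of the better end point. If no strictly feasible point has this level, that end point is optimal; terminate.

We use each rule for two consecutive iterations, and go through the list cyclically.

**Theorem 2** *Suppose (1) has a strictly feasible starting point and a nonempty bounded set of optimum solutions. With the rules of Theorem 1 evaluated exactly, the method finds an optimum solution in $O(m^{18}\log^2m)$ iterations.*

**Proof:** Each $x^k$ is an interior point, so the levels decrease strictly. Let $I$ be an interval of the partition in Theorem 1, straight for $\sigma$. Among any $2N+1$ consecutive iterations there are two consecutive ones, say $k-1$ and $k$, that use $\sigma$.

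If both their levels are in $I$, then $x^k-x^{k-1}$ points down the path of centers of $\sigma$. Since $K$ is closed, this ray stays in $K$ down to level $\inf I$. Hence $z_{k+1}\le\inf I$, and all later levels are below $I$. So at most $2N+2$ iterations have their levels in $I$. Summing over the intervals gives the bound. ■

## 3. Why the Ball Center Has to Be Replaced

This section is background, and is not used in the proofs.

Goldfarb's cube $P\subset R^k$ has $2k$ facets and a planar projection with $2^k$ vertices (see [4]). After an affine change of coordinates, $y_2>0$ on $P$, and

$$F(z)=\max\{y_2:y\in P,\ y_1=z\}$$

is increasing and has at least $2^{k-1}$ linear pieces. Minimize $y_1$ subject to $y\in P$ and $|\xi|\le\eta y_2$, where $\xi$ is a new variable and $\eta>0$. Here $m=2k+2$.

Let $\delta(z)$ be the largest radius of an inscribed ball centered at level $z$, and put $F_\eta=\delta\sqrt{1+\eta^2}/\eta$. This function is concave. Let $Z$ be a compact interval in the interior of the domain of $F$ that contains all its breakpoints, and fix $\kappa>0$.

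Each level $z\in Z$ has a point $y(z)\in P$ with second coordinate at least $F(z)-\kappa$, whose distance from the boundary of $P$ is bounded below uniformly in $z$. So for small $\eta$ we have $F-\kappa\le F_\eta\le F$ on $Z$. Also, every ball center $(y,\xi)$ at level $z\in Z$ has $y_2=F_\eta(z)$. Clearly $y_2\ge F_\eta(z)$, and if the inequality were strict, a small move from $(y,0)$ toward $(y(z),0)$ would give a larger ball.

Start at the top of $Z$, and suppose that a descent from level $z'$ passes through level $z\in Z$.

- If it follows $-c^T$, then $y_2$ stays constant, so $F(z)\ge F(z')-\kappa$.
- If it follows the line through two centers, then $y_2$ is an affine function of the level. It is at least $F_\eta$ on $[z,z']$ by concavity, and at most $F$ by feasibility.

In both cases $F$ is within $\kappa$ of an affine function on $[z,z']$. For small $\kappa$, such an interval contains at most two breakpoints. So ball centers need $\Omega(2^{m/2})$ iterations.

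## 4. The Centering Strategy

The list contains three kinds of rules. The first handles intervals in which the slice meets no vertex, and the second handles very short intervals. The third, the *corner rules*, can pass exponentially many vertex levels in one straight piece.

We need a way to keep slowly changing data constant. For a vector $v>0$, a mesh $\Delta>0$ and a shift $j\in\{0,\ldots,m\}$, let $[v]_{\Delta,j}$ be the vector obtained by rounding each $\ln v_i$ down to the grid $\Delta(\mathbb Z+j/(m+1))$. Thus $e^{-\Delta}v\le[v]_{\Delta,j}\le v$.

**Rounding property:** *If each $\ln v_i$ varies within an interval of length less than $\Delta/(m+1)$, then $[v]_{\Delta,j}$ is constant for some $j$.*

Indeed, each of these $m$ intervals meets at most one of the $m+1$ grids.

### 4.1. The Barycenter Rule

This rule selects the average of the vertices of $S$. It is strictly positive because $S$ contains a strictly positive vector.

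### 4.2. The Rounded Analytic Center Rules

There is one rule for each shift $j$. Let $a$ be the analytic center of $S$, and let $u=[a]_{1/(2m),j}$. Select the point $s\in V+d$ that minimizes $\|(s-u)/u\|_2$. This point is strictly positive, since

$$\|(a-u)/u\|_2\le\sqrt m\,(e^{1/(2m)}-1)\le 1/\sqrt m<1.$$

### 4.3. The Weights

Call a family $\mathcal F$ of subsets of $[m]$ **linear** if, for some subspace $V$ and vectors $p,q,u$,

$$\mathcal F=\{J:\ \text{some } s\ge0 \text{ in } V+p+[0,1]q \text{ has } s_i\le u_i \text{ for all } i\notin J\}.$$

A weight vector $w$ **isolates** $\mathcal F$ if exactly one member of $\mathcal F$ minimizes $w(J)$.

**Theorem 3** *There is a list $W$ of $O(m^3)$ vectors in $\{1,\ldots,8m\}^m$ such that every nonempty linear family is isolated by more than three quarters of them.*

**Proof:** We first count the linear families. Each is determined by which subsystems of a system $By\ge f$, with $2m+2$ inequalities in $m+1$ variables, are feasible.

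By Farkas' lemma, a subsystem is infeasible exactly when it supports a vector $\pi\ge0$ with $\pi B=0$ and $\pi f>0$. The support of $\pi$ can be taken to be a minimal dependent set of rows of $B$. The entries of $\pi$ and the number $\pi f$ are then signed minors of $(B\ f)$, up to a common factor. So the signs of the minors of $(B\ f)$ determine the family.

Any $\ell$ real polynomials of degree at most $D$ in $k$ variables take at most $(O(D\ell))^k$ sign vectors in $\{-,0,+\}^\ell$ [12, 14]. Here $\ell=2^{O(m)}$, $D=O(m)$ and $k=O(m^2)$. So there are $2^{O(m^3)}$ linear families.

By the isolation lemma [7], a uniformly random $w\in\{1,\ldots,8m\}^m$ isolates any given nonempty family with probability at least $7/8$. Draw $R$ such vectors independently. By Hoeffding's inequality, the probability that a quarter or more of them fail on a given family is at most $e^{-R/32}$. A union bound shows that some $R=O(m^3)$ suffices. ■

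Fix such a list $W$. It depends only on $m$.

### 4.4. The Scales

Let $k=\dim V$, and let $M$ be the $m\times k$ basis matrix of $V$ in reduced column echelon form. For each set $B$ of $k+1$ row indices, define the linear function

$$\varphi_B(v)=\det(M_B\ \ v_B).$$

Let $C$ be the matrix whose rows are the coefficient vectors of these functions. Let $\Gamma$ be the set of all numbers $\ln|f/f'|$, where each of $f,f'$ is a product of four nonzero minors of $C$.

Let $\tau_0$ be the least power of 2 with $e^{\tau_0/4}\ge3m^{3/2}$. In particular $\tau_0>6\ln m$. The **scales** of $V$ are $\tau_0$, together with every power of two $\tau>\tau_0$ such that $\Gamma$ meets $[\tau,2\tau)$. We list them as $\tau_0<\tau_1<\cdots<\tau_E$.

The scales can be arbitrarily large, but there are few of them. Polynomial counting of the kind used next also underlies the bound on dissociated sets of minors that [6] attributes to OpenAI.

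**Theorem 4** $E=O(m^2\log m)$.

**Proof:** Using every second scale, choose $\gamma_1,\ldots,\gamma_\ell\in\Gamma$ with $\ell\ge E/2$, $\gamma_1\ge1$ and $\gamma_{i+1}\ge2\gamma_i$. The sums of these numbers over any two different subsets differ by at least 1.

Write $\gamma_i=\ln|f_i/f_i'|$. As polynomials in the at most $m^2$ entries of $M$, the $f_i$ and $f'_i$ have degree at most $4m^2$. Their coefficients are integers, with absolute values summing to at most $H=m^{8m^2}$. For $D\subseteq[\ell]$ put

$$P_D=\prod_{i\in D}f_i\prod_{i\notin D}f_i'.$$

At $M$, the absolute values of any two of these $2^\ell$ polynomials differ by a factor of at least $e>2$. So no nontrivial combination of them with coefficients $0,\pm1$ vanishes. Their $2^{2^\ell}$ subset sums are therefore distinct polynomials.

Each such sum is specified by at most $(4m^2\ell+1)^{m^2}$ integer coefficients of absolute value at most $(2H)^\ell$. Hence

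$$2^\ell\le(4m^2\ell+1)^{m^2}\log_2\bigl(2(2H)^\ell+1\bigr),$$

which gives $\ell=O(m^2\log m)$. ■

### 4.5. The Corner Rules

For a slice $S$ let $g_i=\max\{s_i:s\in S\}$. For $\varepsilon>0$ define

$$\mathcal R(S,\varepsilon)=\{J\subseteq[m]:\ \text{some } s\in S \text{ has } s_i\le\varepsilon g_i \text{ for all } i\notin J\}.$$

So $J$ belongs to this family when all the constraints outside $J$ can be made nearly tight together.

Put $Q=64m^2$. A corner rule is specified by a scale index $l$, an integer $r\in[Q]$, a weight vector $w\in W$, and a shift $j$. Write $\tau=\tau_l$ and $\varepsilon=e^{-r\tau}$.

**Step C1: Choose the corner.** Let $J$ minimize $w(J)$ over $\mathcal R(S,\varepsilon)$, with ties broken lexicographically. Call $T=[m]\setminus J$ the *touching set*.

**Step C2: Fix a metric.** Put

$$u=\varepsilon e^{-\tau/2}[g]_{\tau/4,j},\qquad \|v\|_T=\Bigl(\sum_{i\in T}(v_i/u_i)^2\Bigr)^{1/2}.$$

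**Step C3: Go to the corner.** Let $s^\circ$ minimize $\|s\|_T$ over $s\in V+d$.

**Step C4: Push inside.** Let $h$ minimize $\|h\|_T$ over $\{h\in V:h_i\ge u_i\text{ for all }i\in T\}$. Select $s^\circ+h$.

In Steps C3 and C4, ties are broken by least Euclidean norm. If $l>E$, or $h$ does not exist, or $s^\circ+h$ is not strictly positive, the rule selects the barycenter instead.

For fixed $V$, $T$ and $u$, the point $s^\circ$ is linear in $d$, and $h$ does not depend on $d$. This is the source of the straight pieces.

The index $l$ runs up to the bound in Theorem 4. So the total number of rules is

$$N=O(m^2\log m)\cdot Q\cdot O(m^3)\cdot(m+1)=O(m^8\log m).$$

## 5. Straightness Proofs

Fix a segment of slices (2). We use the parameter $t=z/(1-z)\in(0,\infty)$. The **distance** between $t$ and $t'$ means $|\ln(t'/t)|$, and the **length** of an interval of values of $t$ is measured in this distance. Straightness still means that the center is affine in $z$.

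It is convenient to work with the rescaled slices

$$\hat S(t)=(1+t)S(z)=(V+p+tq)\cap R^m_+ .$$

### 5.1. Vertex Levels and Short Intervals

Call $t$ **critical** if the corresponding $z$ is the last coordinate of a vertex of the polytope

$$\hat K=\{(y,z):My+(1-z)p+zq\ge0,\ 0\le z\le1\}.$$

There may be exponentially many critical values. Put $\tau_{E+1}=\infty$.

**Theorem 5** *(a) An interval without critical values is straight for the barycenter rule.*

*(b) The critical values can be divided into at most $m^2$ groups with the following property. For $0\le l\le E$, two values of the same group at distance at most $\tau_{l+1}/2$ are at distance at most $3\tau_l$.*

**Proof:** (a) On such an interval, the vertices of the slice are its intersections with a fixed set of edges of $\hat K$. Each of them moves affinely with $z$.

(b) A vertex with $0<z<1$ has a set $B$ of $k+1$ tight constraints for which $(M_B\ \ (q-p)_B)$ is nonsingular. So $\varphi=\varphi_B$ satisfies $\varphi(q)\ne\varphi(p)$ and $\varphi(p)+t\varphi(q)=0$. Both values are therefore nonzero, and

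$$\ln t=\ln|\varphi(p)|-\ln|\varphi(q)|. \tag{3}$$

Let $v$ be $p$ or $q$, and consider the rows $\varphi$ of $C$ with $\varphi(v)\ne0$. Choose from them a basis $\psi_1,\psi_2,\ldots$ of their span that maximizes the volume spanned by the vectors $\psi_i/|\psi_i(v)|$. It has at most $m$ members.

Write any such row as $\varphi=\sum\beta_i\psi_i$. Maximality gives $|\beta_i\psi_i(v)|\le|\varphi(v)|$ for every $i$. Evaluating at $v$ gives $|\beta_i\psi_i(v)|\ge|\varphi(v)|/m$ for some $i$. For this $i$,

$$0\le\ln|\varphi(v)|-\ln|\psi_i(v)|-\ln|\beta_i|\le\ln m. \tag{4}$$

By Cramer's rule, $\beta_i$ is, up to sign, a ratio of two nonzero minors of $C$.

For each critical value choose one $\varphi$ as in (3), and an index satisfying (4) for each of $v=p$ and $v=q$. Group the critical values by this pair of indices. When two equations (3) from one group are subtracted, the terms $\ln|\psi_i(v)|$ cancel. So the distance between the two values is within $2\ln m$ of some nonnegative $\gamma\in\Gamma$.

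If this distance is at most $\tau_{l+1}/2$, then $\gamma<\tau_{l+1}$. By the definition of the scales, $\Gamma$ has no element in $[2\tau_l,\tau_{l+1})$. So $\gamma<2\tau_l$, and the distance is at most $3\tau_l$. ■

**Theorem 6** *Every interval of length at most $1/(8m^3)$ is straight for a rounded analytic center rule.*

**Proof:** The analytic center $a(t)$ of $\hat S(t)$ is smooth in $t$ and satisfies $1/a\perp V$. Differentiating gives $a'\in V+q$ and $a'/a^2\perp V$. So $a'/a$ is the projection of $q/a$ on the orthogonal complement of $\{v/a:v\in V\}$. Hence

$$\|ta'/a\|_2\le\|tq/a\|_2\le\sum_i(p_i+tq_i)/a_i=m.$$

The analytic center of $S(z)$ is $a(t)/(1+t)$. On the given interval, the logarithm of each of its coordinates varies by at most

$$\frac{m+1}{8m^3}<\frac1{2m(m+1)}.$$

By the rounding property, $u$ is constant for some shift. The selected point is then affine in $z$. ■

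### 5.2. When a Corner Rule Succeeds

A corner rule works when its touching set can be made much tighter than the threshold used to select it.

**Theorem 7** *Suppose the set $J$ chosen in Step C1 belongs to $\mathcal R(S,2e^{-\tau}\varepsilon)$. Then $h$ exists, and $s^\circ+h$ is strictly positive.*

**Proof:** Take $\hat s\in S$ with $\hat s_i\le2e^{-\tau}\varepsilon g_i$ for $i\in T$. We have

$$\varepsilon e^{-3\tau/4}g\le u\le\varepsilon e^{-\tau/2}g,\qquad e^{\tau/4}\ge3m^{3/2}.$$

Therefore $\|s^\circ\|_T\le\|\hat s\|_T\le2\sqrt m\,e^{-\tau/4}<1$.

Averaging $m$ points that maximize the individual coordinates gives $\bar s\in S$ with $\bar s\ge g/m$. For $i\in T$ we have $g_i/(2m)\le\bar s_i-\hat s_i\le g_i$. So the vector

$$h^0=2m\varepsilon e^{-\tau/2}(\bar s-\hat s)\in V$$

satisfies $u_i\le h^0_i\le2me^{\tau/4}u_i$ for $i\in T$. Thus $h$ exists, and $\|h\|_T\le2m^{3/2}e^{\tau/4}$. For $i\in T$ it follows that

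$$0<s_i^\circ+h_i\le3m^{3/2}e^{\tau/4}u_i\le\varepsilon g_i.$$

Suppose a coordinate of $s^\circ+h$ with index in $J$ were not positive. Move from $\hat s$ toward $s^\circ+h$, and stop at the first point where some coordinate $i\in J$ is zero. This point is in $S$, and it shows that $J\setminus\{i\}\in\mathcal R(S,\varepsilon)$. Since the weights are positive, this contradicts the choice of $J$. ■

### 5.3. The Lightest Corner Is Stable

This is the main step. Let $G_i(t)=\max\{s_i:s\in\hat S(t)\}$. These functions are a two-sided form of the max central path of [2]. They satisfy

$$G_i(t)\text{ is nondecreasing, and }G_i(t)/t\text{ is nonincreasing.} \tag{5}$$

To see this, let $t<t'$. If $s\in\hat S(t)$, then $s+(t'-t)q\in\hat S(t')$. If $s\in\hat S(t')$, then $(t/t')s+(1-t/t')p\in\hat S(t)$.

The family $\mathcal R$ is unchanged by rescaling the slice, so we write $\mathcal R(t,\varepsilon)$ for $\mathcal R(S(z),\varepsilon)=\mathcal R(\hat S(t),\varepsilon)$.

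**Theorem 8** *Let $\Omega\subset(0,\infty)$ be a compact interval, let $\tau\ge\tau_0$, and put $\varepsilon_r=e^{-r\tau}$. There are $O(m^3)$ closed intervals, called windows, each of length at most $2Q\tau$, with the following property. For every interval $I\subseteq\Omega$ disjoint from the windows, there are $r\in[Q]$, $w\in W$ and $J^*\subseteq[m]$ such that for all $t\in I$:*

*(i) $J^*$ is the unique minimizer of $w$ over $\mathcal R(t,\varepsilon_r)$;*

*(ii) $J^*\in\mathcal R(t,2\varepsilon_{r+1})$.*

**Proof:** The family $\mathcal R(t,\varepsilon)$ is not monotone in $t$. We compare it with two families that are, one coming from lower levels and one from upper levels:

$$\mathcal L(t,\varepsilon)=\{J:\text{some }s\ge0\text{ in }V+p+[0,1]\,tq\text{ has }s_i\le\varepsilon G_i(t)\text{ for all }i\notin J\},$$

$$\mathcal U(t,\varepsilon)=\{J:\text{some }s\ge0\text{ in }V+[0,1]\,p+tq\text{ has }s_i\le\varepsilon G_i(t)\text{ for all }i\notin J\}.$$

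Call such an $s$ a *witness* for $J$. Both families are linear, contain $[m]$, and grow with $\varepsilon$.

By (5), $\mathcal L$ grows with $t$, since a witness remains a witness. Also $\mathcal U$ shrinks as $t$ grows: if $t<t'$ and $s$ is a witness at $t'$, then $(t/t')s$ is a witness at $t$.

**Joining.** We claim that

$$J'\in\mathcal L(t,\varepsilon),\ J''\in\mathcal U(t,\varepsilon)\ \Longrightarrow\ J'\cup J''\in\mathcal R(t,2\varepsilon). \tag{6}$$

Take witnesses $s'\in V+p+\nu tq$ and $s''\in V+\mu p+tq$. If $\mu\nu=1$, then $s'$ itself proves the claim. Otherwise

$$\frac{1-\mu}{1-\mu\nu}\,s'+\frac{1-\nu}{1-\mu\nu}\,s''\in\hat S(t).$$

Both coefficients lie in $[0,1]$, and (6) follows.

**A potential.** For a nonempty family $\mathcal F$, let $\Phi(\mathcal F)$ be the average over $w\in W$ of $\min_{J\in\mathcal F}w(J)$. It lies in $[0,8m^2]$ and does not increase when $\mathcal F$ grows. So

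$$\Psi(t)=\sum_{r=1}^Q\bigl[\Phi(\mathcal U(t,\varepsilon_r))-\Phi(\mathcal L(t,\varepsilon_r))\bigr]$$

is nondecreasing in $t$, and $|\Psi|\le8m^2Q$.

Partition $\Omega$ into at most $64m^2+1$ intervals on which $\lfloor4\Psi/Q\rfloor$ is constant. Put a window of length $2\tau$ centered at each of their endpoints. Whatever remains of one of these intervals lies in a compact subinterval $[t_1,t_2]$ with

$$\Psi(t_2)-\Psi(t_1)<Q/4.$$

It suffices to find, for each such $[t_1,t_2]$, one choice of $r,w,J^*$ that works outside $m$ further windows.

**Choosing $r$ and $w$.** By monotonicity,

$$\mathcal L(t_1,\varepsilon_{r+1})\subseteq\mathcal L(t_2,\varepsilon_r),\qquad \mathcal U(t_2,\varepsilon_{r+1})\subseteq\mathcal U(t_1,\varepsilon_r). \tag{7}$$

Let $D_r$ be the total drop in $\Phi$ across these two inclusions:

$$D_r=\Phi(\mathcal L(t_1,\varepsilon_{r+1}))-\Phi(\mathcal L(t_2,\varepsilon_r))+\Phi(\mathcal U(t_2,\varepsilon_{r+1}))-\Phi(\mathcal U(t_1,\varepsilon_r)).$$

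In a sum over $r$, replacing $\varepsilon_{r+1}$ by $\varepsilon_r$ changes each of the two affected sums by at most $8m^2$. Hence

$$\sum_{r=1}^QD_r\le\Psi(t_2)-\Psi(t_1)+16m^2<Q/2.$$

Fix $r$ with $D_r<1/2$. For each $w\in W$, the two drops in minimum weight across (7) are nonnegative integers. So both are zero for more than half of $W$. By Theorem 3, more than half of $W$ isolates both of the larger families in (7).

Fix a $w$ with both properties, and write $\varepsilon=\varepsilon_r$. Then:

- $\mathcal L(t_2,\varepsilon)$ has a unique lightest member $J'$, and $J'\in\mathcal L(t_1,\varepsilon_{r+1})$;
- $\mathcal U(t_1,\varepsilon)$ has a unique lightest member $J''$, and $J''\in\mathcal U(t_2,\varepsilon_{r+1})$.

Put $J^*=J'\cup J''$. Monotonicity and (6) give (ii) for every $t\in[t_1,t_2]$. In particular $J^*\in\mathcal R(t,\varepsilon)$, since $2\varepsilon_{r+1}\le\varepsilon$.

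**Splitting.** For $t\in[t_1,t_2]$ define

$$X(t)=\{i:G_i(t)>\varepsilon G_i(t_2)\},\qquad Y(t)=\{i:G_i(t)/t>\varepsilon G_i(t_1)/t_1\}.$$

Suppose an index $i$ lies in both sets at $t$, and again at some $t'>t$. By (5),

$$G_i(t)>\varepsilon G_i(t')>\varepsilon^2t'\,G_i(t_1)/t_1\ge\varepsilon^2(t'/t)\,G_i(t).$$

So $\ln(t'/t)<2r\tau\le2Q\tau$. Thus, outside one window for each $i$, the sets $X=X(t)$ and $Y=Y(t)$ are disjoint.

Take such a $t$ and any $J\in\mathcal R(t,\varepsilon)$, with witness $s\in\hat S(t)$.

If $i\notin J$, then $s_i\le\varepsilon G_i(t)\le\varepsilon G_i(t_2)$. If $i\notin X$, then $s_i\le G_i(t)\le\varepsilon G_i(t_2)$. So $s$ is a witness for $J\cap X\in\mathcal L(t_2,\varepsilon)$.

Similarly, if $i\notin J$ or $i\notin Y$, then $(t_1/t)s_i\le\varepsilon G_i(t_1)$. So $(t_1/t)s$ is a witness for $J\cap Y\in\mathcal U(t_1,\varepsilon)$.

Since $X$ and $Y$ are disjoint,

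$$w(J)\ge w(J\cap X)+w(J\cap Y)\ge w(J')+w(J'')\ge w(J^*).$$

If equality holds throughout, positivity of the weights gives $J\subseteq X\cup Y$. Uniqueness gives $J\cap X=J'$ and $J\cap Y=J''$. Hence $J=J^*$, which proves (i). ■

**Theorem 9** *In Theorem 8 let $\tau$ be a scale of $V$. Every interval $I\subseteq\Omega$ that is disjoint from the windows and has length at most $\tau/(8m)$ is straight for a corner rule.*

**Proof:** Use this scale, with the $r$ and $w$ of Theorem 8. By (i), the touching set is constant on $I$.

We have $\ln g_i=\ln G_i(t)-\ln(1+t)$. Both $\ln G_i(t)$ and $\ln(1+t)$ are nondecreasing and 1-Lipschitz in $\ln t$, the first by (5). So on $I$, each $\ln g_i$ varies by at most

$$\frac{\tau}{8m}<\frac{\tau}{4(m+1)}.$$

By the rounding property, some shift makes $u$ constant on $I$. By (ii) and Theorem 7, the rule selects $s^\circ+h$ throughout $I$. Here $s^\circ$ is affine in $z$ and $h$ is constant. ■

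### 5.4. Proof of Theorem 1

Let $\Omega\subset(0,\infty)$ be a compact interval containing all critical values. For $0\le l\le E$, let $\mathcal B_l$ be the set of windows given by Theorem 8 for $\tau=\tau_l$. Put $\mathcal B_{E+1}=\{\Omega\}$. We will use the scale $\tau_l$ inside the windows of $\mathcal B_{l+1}$.

For $l<E$, cut each window of $\mathcal B_{l+1}$ into $4Q$ parts of length at most $\tau_{l+1}/2$. By Theorem 5(b), the critical values in each part are covered by at most $m^2$ closed intervals of length $3\tau_l$. For $l=E$, the same holds for all of $\Omega$. Call these intervals the *clusters of index $l$*. For each $l$ their number is

$$O(m^3)\cdot4Q\cdot m^2=O(m^7).$$

Now mark the following points.

1. The endpoints of $\Omega$, of all windows, and of all clusters.
2. Points dividing each cluster of index $l$ into $24m$ parts of length $\tau_l/(8m)$.
3. Points dividing each window of $\mathcal B_0$ into parts of length at most $1/(8m^3)$.

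By Theorem 4, the first two items give $O(m^{10}\log m)$ points. Since $\tau_0=O(\log m)$, the third gives $O(m^8\log m)$.

Partition $(0,\infty)$ into the marked points and the open intervals between them. Single points are straight, so let $I$ be one of the open intervals. It lies inside, or is disjoint from, each window and each cluster.

**Case 1:** *$I$ contains no critical value.* It is straight by Theorem 5(a).

**Case 2:** *$I$ lies in a window of $\mathcal B_0$.* It is straight by Theorem 6.

**Case 3:** *Neither case applies.* Then $I\subseteq\Omega$. So there is an $l$ such that $I$ avoids all windows of $\mathcal B_l$ and lies in a member of $\mathcal B_{l+1}$. A critical value in $I$ belongs to a cluster of index $l$. Hence $I$ lies in that cluster and has length at most $\tau_l/(8m)$. It is straight by Theorem 9.

This proves Theorem 1, and with it Theorem 2. ■

## 6. A Geometric Interpretation, and Some Limitations

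The method of [9] keeps its center as far from the boundary as possible. The corner rules do the opposite. They put the center just inside the corner where the greatest total weight of constraints can be made nearly tight, much as a small ball sits in a groove.

Theorem 8 explains why this groove is long. Outside a few windows, every corner of the current slice splits into a part that persists upward and a part that persists downward. Such parts can also be joined across levels. So the best corner is the join of the best part of each kind. The minimum weights of these parts are monotone integers of polynomial size, and can change only rarely.

Theorem 1 also applies without an objective function. Fix $A$, suppose the sets $\{x:Ax\ge b\}$ are bounded, and take $V$ to be the column space of $A$. We obtain polynomially many feasible policies $b\mapsto x(b)$, fixed in advance. Every segment of strictly feasible right hand sides splits into polynomially many pieces, on each of which one of these policies is affine.

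Two limitations remain.

**The cost of centering.** Step C1 is a maximum weight feasible subsystem problem, and problems of that type are NP-hard in general. The scales and the barycenter are defined by exponentially large enumerations, and $W$ comes from a probabilistic argument. So Theorem 2 bounds the number of exact centering steps, the measure proposed in [9], and not the number of arithmetic operations. We do not know whether rules computable in polynomial time can satisfy Theorem 1.

**The number of rules.** Different intervals use different rules, and we prove no polynomial bound on the total number of pieces in the path of any one of them. Whether a single rule can have polynomially many pieces on every segment of slices remains open.
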